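# Testing equal mitosis from the stationary density when the growth and division rates are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoang, Nguyen, Pham Ngoc, Rivoirard and Tran test whether cells divide into two equal daughters, using $n$ sizes drawn from the stationary density of a growth-fragmentation equation. They assume that the growth and division rates are known. We determine what remains possible when both rates are unknown functions, bounded above and away from zero. Let $k_n=\sqrt{2\log_2 n}$. If the logarithms of the rates lie in a Hölder ball of order $\beta>0$, the minimax separation rate for the variance of the division ratio is $k_n^{\beta-1}2^{-\beta k_n}$, which is slower than every power of $n$. If one only knows that all ratios of a division rate to a growth rate lie in $[R_-,R_+]$, the detection boundary for the standard deviation is asymptotic to $\operatorname{arcosh}(R_+/R_-)/(2k_n)$. Both lower bounds hold even if the division rate is a known constant. We also show that, with unknown $\beta$-Hölder rates, the stationary density determines a symmetric division kernel supported in $[a,1-a]$ if $\beta>1-\log 2/\log(1/a)$, and may fail to do so below this threshold.

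AMS2020: 62G10, 62C20, 35Q92.

## 1 Introduction

Whether a dividing cell treats its two daughters alike is an old question in microbiology, partly because asymmetry has been linked to aging (Stewart et al., 2005). Outside the laboratory, divisions are rarely observed, and the data are the sizes of cells picked from a population. Suppose that a cell of size $x$ grows at speed $g(x)$ and splits at rate $B(x)$ into cells of sizes $\theta x$ and $(1-\theta)x$, where $\theta$ has law $\kappa$. The stationary size density $N$ then solves

$$
(gN)'(x)+(\lambda+B(x))N(x)=2\int_0^1 (BN)\Big(\frac x\theta\Big)\frac{\kappa(d\theta)}{\theta},\qquad (gN)(0)=0, \tag{1}
$$

where $\lambda$ is the Malthusian parameter.

Hoang et al. (2025) test $H_0:\kappa=\delta_{1/2}$ against $H_1:\kappa\ne\delta_{1/2}$ from an $n$-sample of $N$. They first show that $\kappa\mapsto N$ is injective. They then apply to $N$ the test of Fromont and Laurent (2006), whose $L^2$ separation rate is polynomial in $n$. Both steps take $g$ and $B$ as known. In their application the rates have to be fitted, and they warn that the conclusion may depend on the chosen model.

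The purpose of this paper is to find how far this assumption can be removed. We work with rates that are bounded above and away from zero, which is the nonparametric extension of their constant-rate model. Injectivity survives for kernels supported away from $0$, above a sharp regularity threshold (Theorem 1). Equal mitosis can still be tested, but no Hölder regularity of the rates allows a polynomially small asymmetry to be detected. Theorem 2 gives the minimax rate for every Hölder exponent. Theorem 3 gives the detection boundary, with its constant, when the rates are only known up to a bounded factor. In all three results the information comes from the smallest cells.

In the literature on inverse problems for (1), the division rate is estimated with $g$ and $\kappa$ known (Perthame and Zubelli, 2007; Doumic et al., 2012; Bourgeron et al., 2014). The kernel is estimated with known constant rates (Hoang et al., 2022). The closest result on joint identification is that of Doumic, Escobedo and Tournus (2018). For the pure fragmentation equation, they recover the kernel together with a power-law rate, using moments of large positive order. The positive part of Theorem 1 uses the same kind of moment recursion at large negative orders. Genthon (2022) fits the asymmetry together with power-law rates. He and Balagué et al. (2013) also describe $N$ near $0$ for kernels whose density behaves like a power there. We know of no earlier testing bound in which both rates are nonparametric.

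Section 2 presents the model and Section 3 treats injectivity. The test and the separation rates are given in Section 4. The lower bounds are proved in Section 5 and the upper bounds in Section 6. The appendix contains an estimate on the null density.

## 2 Populations of dividing cells with unknown rates

### 2.1 The model

A *kernel* is a probability measure on $(0,1)$ that is invariant under $\theta\mapsto1-\theta$. Its standard deviation is denoted by $\sigma=\sigma(\kappa)$, so that $H_0$ means $\sigma=0$. We write $b=2\theta-1$, so that $\int b^2\,d\kappa=4\sigma^2$.

Let $g$ and $B$ be bounded measurable functions on $[0,\infty)$, positive on $(0,\infty)$. Let $X>0$ have density $N$ and finite mean. We say that $N$ is *stationary for $(g,B,\kappa)$* if, for some $\lambda$,

$$
\mathbb E\Big[g(X)\varphi'(X)-(\lambda+B(X))\varphi(X)+2B(X)\int\varphi(\theta X)\,\kappa(d\theta)\Big]=0 \tag{2}
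$$

for every $\varphi\in C^1([0,\infty))$ with bounded derivative. This is the weak form of (1). Taking $\varphi=1$ and $\varphi(x)=x$ gives $\lambda=\mathbb E B(X)$ and $\lambda\,\mathbb EX=\mathbb Eg(X)$. Taking $\varphi(x)=e^{-tx}$, and omitting the argument $X$ of the rates, gives

$$
\mathbb E\big[(tg+\lambda+B)e^{-tX}\big]=2\,\mathbb E\Big[B\int e^{-t\theta X}\kappa(d\theta)\Big]. \tag{3}
$$

We write $F$ for the distribution function of $N$, and $\ell(t)=\mathbb Ee^{-tX}$.

For $\beta>0$ and $m=\lceil\beta\rceil-1$, the Hölder norm on $[0,\infty)$ is

$$
\|f\|_\beta=\max_{i\le m}\|f^{(i)}\|_\infty+\sup_{x\ne y}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{|x-y|^{\beta-m}}.
$$

For $L>0$ and $0<R_-<R_+$, we consider two classes of rates:

$$
\begin{aligned}
\mathcal H(\beta,L)&=\{(g,B):\ \|\log g\|_\beta\le L,\ \|\log B\|_\beta\le L\},\\
\mathcal B(R_-,R_+)&=\{(g,B):\ R_-\le B(y)/g(x)\le R_+\ \text{for all }x,y\ge0\}.
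\end{aligned}
$$

Multiplying $g$ and $B$ by the same constant does not change $N$, so in the second class we normalize $B(0)=1$. In both classes, $g$, $B$, $\lambda$ and $\mathbb EX$ are then uniformly bounded above and away from zero.

Constants $c,C$ and the symbols $O$, $o$, $\asymp$ depend only on the class and on fixed parameters, such as an order of differentiation.

### 2.2 Constant division rate

When $B\equiv1$, a density with finite mean is stationary, with $\lambda=1$, as soon as

$$
g(x)N(x)=2\int\big(F(x/\theta)-F(x)\big)\,\kappa(d\theta),\qquad x>0. \tag{4}
$$

Indeed, multiplying by $\varphi'$ and integrating gives (2).

Suppose also that $g\equiv1$ and that $\kappa$ is supported in $[a,1-a]$ with $a>0$. Let the $\theta_j$ have law $\kappa$ and the $\xi_j$ be standard exponential variables, all independent, and set

$$
X=\frac12\sum_{j\ge0}\theta_1\cdots\theta_j\,\xi_j. \tag{5}
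$$

Then $X$ has the law of $\xi/2+\theta X$, with $\xi,\theta,X$ independent. Its density is therefore $N(x)=2e^{-2x}\,\mathbb E[e^{2\theta X};\theta X\le x]$. This density satisfies (4), it is smooth and positive on $(0,\infty)$, and $N(x)\asymp e^{-2x}$ for $x\ge1$.

For $\kappa=\delta_{1/2}$ we denote it by $N_0$, with distribution function $F_0$. It is the null density of Hoang et al. (2025) for unit rates; see Hall and Wake (1989) and Bertoin et al. (2004). Equation (4) reads

$$
N_0(x)=2F_0(2x)-2F_0(x). \tag{6}
$$

We need the following estimate, which is proved in the appendix.

**Lemma 1.** *Let $\psi(w)=\log N_0(e^w)$. Then $\psi'(w)\sim|w|/\log2$ as $w\to-\infty$, and $\psi^{(i)}$ is bounded on $(-\infty,1]$ for each $i\ge2$.*

## 3 Injectivity

For $0<a<1/2$, set

$$
\beta_a=1-\frac{\log2}{\log(1/a)}\in(0,1).
$$

**Theorem 1.** *Let $0<a<1/2$ and $L>0$.*

*(i) Let $\beta>\beta_a$. Suppose that $N$ is stationary for both $(g_1,B_1,\kappa_1)$ and $(g_2,B_2,\kappa_2)$, with rates in $\mathcal H(\beta,L)$, and that $\kappa_1$ is supported in $[a,1-a]$. Then $\kappa_1=\kappa_2$.*

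*(ii) Let $0<\beta<\beta_a$. There are two distinct kernels supported in $[a,1-a]$, and two pairs of rates in $\mathcal H(\beta,L)$ with $B_1=B_2\equiv1$, that give the same stationary density.*

*Proof of (i).* We only use the boundedness of the rates and the inequality $|g_i(x)-g_i(0)|+|B_i(x)-B_i(0)|\le Cx^{\min(\beta,1)}$. We may therefore assume $\beta<1$.

By (3) for $\kappa_1$, we have $t\ell(t)\le C\ell(at)$. Hence $\ell$ decays faster than any power, and all the moments $m_j=\mathbb EX^{-j}$ are finite. Multiply (3) by $t^{j-1}/(j-1)!$ and integrate over $t>0$. With $\Theta_{ij}=\int\theta^{-j}d\kappa_i\ge2^j$, this gives

$$
j\,\mathbb E[g_iX^{-j-1}]+\mathbb E[(\lambda_i+B_i)X^{-j}]=2\Theta_{ij}\,\mathbb E[B_iX^{-j}],\qquad i=1,2. \tag{7}
$$

Thus $y_j:=jm_{j+1}/m_j\asymp\Theta_{ij}$ for large $j$ and both values of $i$. In particular $\Theta_{2j}\le Ca^{-j}$, so $\kappa_2$ is also supported in $[a,1-a]$, and $\Theta_{i,j-1}\asymp\Theta_{ij}$.

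Jensen's inequality for the density $x^{-j}N(x)/m_j$ gives

$$
\mathbb E[X^{\beta-j}]/m_j\le(m_{j-1}/m_j)^\beta\le C(j/\Theta_{ij})^\beta .
$$

We can therefore replace the rates in (7) by their values at $0$. With $R_i=B_i(0)/g_i(0)$, we obtain

$$
y_j=2R_i\Theta_{ij}+O\big(j^\beta\Theta_{ij}^{1-\beta}\big).
$$

The signed measure $\nu=R_1\kappa_1-R_2\kappa_2$ thus satisfies $|\int\theta^{-j}d\nu|\le Cj\,a^{-(1-\beta)j}$.

We conclude as in the bounded moments theorem (see Mikusiński and Ryll-Nardzewski, 1953). The Taylor series at $0$ of $z\mapsto\int(\theta-z)^{-1}\nu(d\theta)$ converges for $|z|<a^{1-\beta}$. By Stieltjes inversion, $\nu$ vanishes on $(0,a^{1-\beta})$. The condition $\beta>\beta_a$ means that $a^{1-\beta}>1/2$, so $\nu=0$ by symmetry. Comparing total masses gives $R_1=R_2$, and then $\kappa_1=\kappa_2$. $\square$

*Proof of (ii).* Let $\kappa_1=\frac12(\delta_a+\delta_{1-a})$, and let $N$ be the density of (5). Then

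$$
N(x)=F(x/a)+F(x/(1-a))-2F(x). \tag{8}
$$

Set $h(x)=2(F(2x)-F(x))/N(x)$. By (4), for $0<p<1$ the same density is stationary for

$$
g=1-p+ph,\qquad B\equiv1,\qquad \kappa=(1-p)\kappa_1+p\,\delta_{1/2}. \tag{9}
$$

It suffices to prove that $\|h\|_\beta<\infty$ and to take $p$ small. On $[1,\infty)$, both $h$ and $h'$ are bounded because $N\asymp e^{-2x}$. It remains to study $x=a^z$ as $z\to\infty$.

On the event $\{X\le x\}$ we have $\sum_{0\le j\le z}\xi_j\le2$. Multiplying these $\xi_j$ by a fixed $r\ge1$ maps this event into $\{X\le rx\}$. A change of variables therefore gives

$$
F(rx)\ge e^{-2(r-1)}\,r^{z}F(x). \tag{10}
$$

With (8), this shows that $N(x)\asymp F(x/a)$. Applying (10) at the point $2x$, with $r=1/(2a)$, gives

$$
h(x)\le 2F(2x)/N(x)\le C(2a)^z=Cx^{\beta_a}. \tag{11}
$$

Now fix $1<r<a^{-1/2}$. With constants depending on $r$, inequality (10) yields

$$
F(x)\ge\int_{x/r}^xN\ge c\,xF\Big(\frac x{ar}\Big)\ge c\,r^{-2z}F(rx).
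$$

Use the comparison of the two extreme terms at the point $x/(ar)$, and then the middle inequality. This gives

$$
xN(x)\le2xF(x/a)\le Cr^{2z}\,xF\Big(\frac x{ar}\Big)\le Cr^{2z}F(x).
$$

Since $r$ is arbitrarily close to $1$, we have $xN(x)\le x^{-o(1)}F(x)$. Differentiating (8) then gives $x|N'(x)|\le x^{-o(1)}N(x)$. With (11), we get $x|h'(x)|\le x^{\beta_a-o(1)}$. Thus $h(0+)=0$ and $|h'(x)|\le Cx^{\beta-1}$ near $0$, which proves that $\|h\|_\beta<\infty$. $\square$

**Example.** For the uniform kernel and unit rates, $N(x)=4xe^{-2x}$. The function $h$ of the last proof becomes

$$
h(x)=\frac{1+2x-(1+4x)e^{-2x}}{2x}.
$$

It is bounded on $[0,\infty)$, together with all its derivatives. By (9) with $\kappa_1$ uniform, the support condition in Theorem 1(i) cannot be dropped for any $\beta$.

The choice $p=1$ shows why some assumption on the rates at $0$ is needed. Equal mitosis with growth rate $h$, which behaves like $3x$ at $0$ and tends to $1$ at infinity, has *exactly* the same stationary density as uniform division with unit growth rate. With known rates, Hoang et al. (2025) report a power of $0.74$ against this alternative for $n=100$.

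## 4 Testing procedure and separation rates

We observe i.i.d. sizes $X_1,\dots,X_n$. For a class $\mathcal C$ of rates and $s>0$, the minimax risk is

$$
\mathcal E_n(\mathcal C,s)=\inf_\phi\Big\{\sup_{\sigma(\kappa)=0}\mathbb P_N(\phi=1)+\sup_{\sigma(\kappa)\ge s}\mathbb P_N(\phi=0)\Big\}.
$$

The infimum is over all tests. The suprema are over all stationary densities with rates in $\mathcal C$ and a kernel as indicated. No regularity or support condition is imposed on the kernel.

Our test compares distribution functions in relative error, as in Rényi (1953). Let $\widehat F_n$ be the empirical distribution function. For a constant $D>0$ depending on $\mathcal C$, set

$$
k_n=\sqrt{2\log_2n},\qquad \varepsilon=2^{-Dk_n},\qquad \tau=\frac3{n\varepsilon^3},\qquad
\Delta(F)=\sup_{x>0}\frac{|\widehat F_n(x)-F(x)|}{\varepsilon F(x)+\tau}.
$$

The test $\phi_n$ accepts $H_0$ if $\Delta(F)<1$ for some stationary distribution function $F$ with $\kappa=\delta_{1/2}$ and rates in $\mathcal C$. Each $\Delta(F)$ is continuous in the sample, so the acceptance region is open.

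**Theorem 2.** *Let $\beta,L>0$, and define $\rho_n>0$ by*

$$
\rho_n^2=k_n^{\beta-1}\,2^{-\beta k_n}.
$$

*There are constants $0<c<C$, depending only on $\beta$ and $L$, such that*

$$
\mathcal E_n(\mathcal H(\beta,L),c\rho_n)\to1,\qquad \mathcal E_n(\mathcal H(\beta,L),C\rho_n)\to0 .
$$

**Theorem 3.** *Let $0<R_-<R_+$ and $s>0$. Then*

$$
\mathcal E_n\Big(\mathcal B(R_-,R_+),\frac s{k_n}\Big)\longrightarrow
\begin{cases}1&\text{if }\cosh(2s)<R_+/R_-,\\ 0&\text{if }\cosh(2s)>R_+/R_-.\end{cases}
$$

In both theorems the upper bound is attained by $\phi_n$. The lower bounds use a single null density with constant rates, against an alternative with the same division rate, a smooth growth rate and an absolutely continuous kernel. Uncertainty on $g$ alone thus produces the whole loss, however small $L$ is.

For Lipschitz rates, the smallest detectable variance has order $2^{-\sqrt{2\log_2n}}$. Theorem 3 shows that a bounded misspecification does not create a positive floor for the detectable asymmetry. However, halving that asymmetry requires, asymptotically, replacing $n$ by $n^4$.

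## 5 Lower bounds

We compensate for the asymmetry exactly by changing the growth rate, down to a size below which the sample is unlikely to contain any cell.

**Proposition 1.** *Fix $A>0$ and $\beta>0$. Let $k$ be a large integer, let $x_*=k2^{-k}$, and let $\kappa$ be a kernel supported in $\{|b|\le A/k\}$. There are a smooth function $g$ and a stationary density $N_1$ for $(g,1,\kappa)$, proportional to $N_0$ on $[x_*,\infty)$, such that, as $k\to\infty$,*

$$
1-o(1)\le g\le\cosh A+o(1),\qquad \|\log g\|_\beta\le C\sigma^2k\,x_*^{-\beta},
$$

$$
\|N_1-N_0\|_1\le2e^{4k}\,2^{-k(k-1)/2}.
$$

*Proof. Step 1: the compensating growth rate.* The density $N_0$ satisfies (4) for the kernel $\kappa$ and the growth rate

$$
g_\kappa(x)=\frac2{N_0(x)}\int\big(F_0(x/\theta)-F_0(x)\big)\kappa(d\theta).
$$

We claim that, on $[x_*/2,\infty)$,

$$
1-o(1)\le g_\kappa\le\cosh A+o(1),\qquad|g_\kappa-1|\le C\sigma^2k^2,\qquad|x^ig_\kappa^{(i)}|\le C\sigma^2k\quad(i\ge1). \tag{12}
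$$

First let $x\ge1$. By (6),

$$
g_\kappa(x)-1=\frac2{N_0(x)}\int\big(F_0(x/\theta)-F_0(2x)\big)\kappa(d\theta).
$$

We have $N_0\asymp e^{-2x}$, and differentiating (6) shows that all derivatives of $N_0$ are $O(e^{-2x})$. Expand to second order around $\theta=1/2$, noting that $\theta\in[1/3,2/3]$. The linear term vanishes by symmetry. Hence $g_\kappa-1$ and all its derivatives are $O(\sigma^2x^2e^{-x})$.

Now let $x=e^w\in[x_*/2,1]$. Put $s=-\log(1+b)$ and $\Phi(w,s)=e^{\psi(w+s)-\psi(w)}$. Applying (6) at $x/(2\theta)=xe^s$ gives

$$
g_\kappa(e^w)=\int\Gamma(w,s)\,\kappa(d\theta),\qquad \Gamma(w,s)=\Phi(w,s)+2\int_0^se^{w+u}\Phi(w,u)\,du .
$$

For $|s|\le C/k$, Lemma 1 gives $|\psi'(w+s)|\le(1+o(1))k$. It also gives $\Phi=O(1)$ and $\partial_w^i\Phi=O(1/k)$ for $i\ge1$. In particular $\Gamma=e^{-b\psi'(w)}+O(1/k)$, so that

$$
g_\kappa(e^w)=\int\cosh(b\psi'(w))\,d\kappa+O(1/k).
$$

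This is the first part of (12).

Next, with the derivatives of $\psi$ taken at $w+s$,

$$
\partial_s\Gamma=(\psi'+2e^{w+s})\Phi,\qquad \partial_s^2\Gamma=\big(\psi'^2+\psi''+2e^{w+s}(1+\psi')\big)\Phi .
$$

Both expressions are $O(k^2)$. Their derivatives of positive order in $w$ are only $O(k)$, because an undifferentiated factor $\psi'^2$ is then multiplied by a derivative of $\Phi$. Since $\Gamma(w,0)=1$, a second-order expansion in $b$ and the symmetry of $\kappa$ give the rest of (12).

*Step 2: truncation.* Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Set

$$
g(x)=g_\kappa(x_*)+\chi(x/x_*)\big(g_\kappa(x)-g_\kappa(x_*)\big).
$$

On $[x_*/2,x_*]$ we have $|g_\kappa-g_\kappa(x_*)|\le C\sigma^2k$. Thus $g$ satisfies (12) everywhere, and it is constant on $[0,x_*/2]$. Since $\sigma^2k\le1$ and $g\ge1/2$, the function $f=\log g$ satisfies

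$$
|f|\le C\sigma^2k^2,\qquad |f^{(i)}(x)|\le C\sigma^2k\,x^{-i}\mathbf 1_{x\ge x_*/2}\quad(i\ge1).
$$

With $m=\lceil\beta\rceil-1$, integrating the bound of order $m+1$ gives

$$
|f^{(m)}(y)-f^{(m)}(x)|\le C\sigma^2k\,x_*^{-m}\log\Big(1+\frac{2|y-x|}{x_*}\Big)\le C\sigma^2k\,x_*^{-\beta}|y-x|^{\beta-m}.
$$

As $k\le x_*^{-\beta}$ for large $k$, the bound on $\|\log g\|_\beta$ follows.

*Step 3: the density.* Set $h=N_0$ on $[x_*,\infty)$, and consider the equation

$$
h(x)=\frac2{g(x)}\int\kappa(d\theta)\int_x^{x/\theta}h(y)\,dy .
$$

It holds for $x\ge x_*$ by the definition of $g_\kappa$. As a function of the restriction of $h$ to $(0,x_*)$, its right-hand side is a contraction in the uniform norm, with constant at most $8x_*$. By Lemma 1, $N_0$ increases on $(0,4x_*]$, so this contraction preserves the set $\{0\le h\le N_0(3x_*)\}$.

Let $h$ be the fixed point and set $N_1=h/\int h$. Then $N_1$ satisfies (4), and

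$$
\|N_1-N_0\|_1\le2\|h-N_0\|_1\le2x_*N_0(3x_*)\le2F_0(4x_*).
$$

The Laplace transform of $N_0$ is $\ell_0(t)=\prod_{j\ge1}(1+2^{-j}t)^{-1}$. Markov's inequality gives $F_0(4x_*)\le e^{4k}\ell_0(2^k)\le e^{4k}2^{-k(k-1)/2}$. $\square$

*Proof of the lower bounds in Theorems 2 and 3.* Take $k=\lceil k_n\rceil+7$. Since $n\le2^{(k-7)^2/2}$ and $4\log_2e+1/2<7$, we have $n\|N_1-N_0\|_1\to0$. The total variation distance between the laws of the two samples therefore tends to $0$, and the sum of the two errors of any test is at least $1-o(1)$.

For Theorem 2, let $\kappa$ be uniform on an interval centered at $1/2$, with $\sigma=c\rho_n$, and take $A=1$. Then $\|\log g\|_\beta\le Cc^2$, which is at most $L$ for small $c$.

For Theorem 3, choose $s'>s$ with $\cosh(2s')<R_+/R_-$. Let $\kappa$ be uniform on $\{s/k_n\le|\theta-1/2|\le s'/k\}$, and take $A=2s'$. Choose $R\in(R_-\cosh(2s'),R_+)$ and divide all sizes by $R$. The two growth rates become $1/R$ and $g(Rx)/R$, and the division rate remains $1$. Both pairs belong to $\mathcal B(R_-,R_+)$ for large $n$. $\square$

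## 6 Upper bounds

### 6.1 Reduction to a comparison of two densities

Let $G_n$ be the empirical distribution function of a uniform sample. The process $G_n(u)/u$ is a reverse martingale (see Shorack and Wellner, 1986). With $u_0=\tau/3$, Doob's inequality gives

$$
\mathbb P\Big(\sup_{u\ge u_0}|G_n(u)/u-1|>\varepsilon\Big)\le\frac1{nu_0\varepsilon^2}=\varepsilon .
$$

Outside this event, we also have $|G_n(u)-u|\le2u_0$ for $u\le u_0$. The true distribution function therefore satisfies $\Delta<1$ with probability at least $1-\varepsilon$. In particular, the level of $\phi_n$ is at most $\varepsilon$.

Suppose that the true density $\widetilde N$ is stationary for $(\tilde g,\widetilde B,\kappa)$, that $\Delta(\widetilde F)<1$, and that $\phi_n$ accepts. For large $n$, there is then a density $N$, stationary for some $(g,B,\delta_{1/2})$ with rates in the class, such that

$$
|\widetilde F-F|\le3(\varepsilon F+\tau). \tag{13}
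$$

It remains to show that (13) forces $\sigma(\kappa)$ to be small. From now on, quantities with a tilde refer to $\widetilde N$, and the others to $N$.

Write $\mathbb E_t[h]=\mathbb E[he^{-tX}]/\ell(t)$ and $Q(u)=\int\cosh(bu)\,d\kappa$. By the symmetry of $\kappa$, equation (3) at $2t$ becomes

$$
\frac{\tilde\ell(2t)}{\tilde\ell(t)}=\frac{2\,\widetilde{\mathbb E}_t[\widetilde B\,Q(tX)]}{\widetilde{\mathbb E}_{2t}[2t\tilde g+\tilde\lambda+\widetilde B]}. \tag{14}
$$

The same identity holds for $N$ with $Q\equiv1$. Hence

$$
c\le(1+t)\frac{\ell(2t)}{\ell(t)}\le C,\qquad t\ge0. \tag{15}
$$

Since $\ell(1)\ge e^{-\mathbb EX}\ge c$, it follows that $\ell(2^k)\ge2^{-k^2/2-Ck}$ for $k\ge1$.

Let $K=\lfloor k_n\rfloor-A_1$, where $A_1\ge1$ is an integer. Since $n=2^{k_n^2/2}$, we have $n\ell(2^{K+1})\ge2^{(A_1-1-C)(K+1)}$. We fix $A_1$, depending on $D$ and on the class, so that $\tau\le\varepsilon\ell(2^{K+1})$ for large $n$. Then (13) gives

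$$
|\tilde\ell(t)-\ell(t)|\le\int_0^\infty te^{-tx}|\widetilde F-F|\,dx\le6\varepsilon\,\ell(t),\qquad0<t\le2^{K+1}. \tag{16}
$$

### 6.2 Bounded rates

*Proof of the upper bound in Theorem 3.* Take $D=1$. By (15) and (16),

$$
\int_{2^{K-1}}^{2^K}\widetilde{\mathbb E}_t[tX]\,\frac{dt}t=\log\frac{\tilde\ell(2^{K-1})}{\tilde\ell(2^K)}\ge(K-C)\log2 .
$$

So $\widetilde{\mathbb E}_t[tX]\ge K-C$ for some $t\in[2^{K-1},2^K]$.

The function $v\mapsto\cosh(u\sqrt v)$ is convex, so $Q(u)\ge\cosh(2\sigma u)$. Jensen's inequality and (14) give, for this $t$,

$$
\frac{t\,\tilde\ell(2t)}{\tilde\ell(t)}\ge(R_--o(1))\cosh\big(2\sigma(K-C)\big),\qquad \frac{t\,\ell(2t)}{\ell(t)}\le R_+ .
$$

By (16), $\cosh(2\sigma(K-C))\le R_+/R_-+o(1)$. For large $n$, this excludes $\sigma\ge s/k_n$ whenever $\cosh(2s)>R_+/R_-$. $\square$

### 6.3 Hölder rates

We read (14) along the scales $t=2^k$. The contribution of the unknown rates is a constant plus geometrically decaying terms, up to a Taylor remainder. The contribution of the asymmetry has increments that essentially do not decrease. A bounded number of consecutive scales will separate the two.

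Let $d\ge2$ be an integer depending only on $L$, to be fixed in Step 2 below. Set $\theta_0=2^{-d}$ and $D=d+\beta+1$. We write

$$
\ell_k=\ell(2^k),\qquad r_k=\frac{2^k\ell_{k+1}}{\ell_k},\qquad\omega_k=(k2^{-k})^\beta,
$$

$$
\langle h\rangle_k=\frac{\mathbb E[he^{-2^kX}]}{\ell_k},\qquad[h]_k=\frac{\widetilde{\mathbb E}[he^{-2^kX}]}{\ell_k}.
$$

Inside a bracket with index $k$, the letter $U$ stands for $2^kX$. All estimates are for large $k$.

By (15), $\langle e^{U/2}\rangle_k\le C2^k$ and $\langle e^{-U}\rangle_k\le C2^{-k}$. Markov's and Jensen's inequalities give the first two bounds below, and iterating (15) gives the third:

$$
\langle U^p\rangle_k\le C_pk^p\quad(p\ge0),\qquad\langle U\rangle_k\ge k/2,\qquad\langle e^{(1-\theta_0)U}\rangle_k=\frac{\ell_{k-d}}{\ell_k}\le C2^{dk}. \tag{17}
$$

Suppose that $|f(u)|+|f'(u)|\le Ce^{(1-\theta_0)u}$. Integration by parts and (16) at $t=2^{k-d}$ give

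$$
\big|[f(U)]_k-\langle f(U)\rangle_k\big|\le C\varepsilon2^{dk}\le C\omega_k,\qquad k\le K+1. \tag{18}
$$

For such $f$, equation (2) for $N$ with $\varphi(x)=f(2^{k+1}x)e^{-2^{k+1}x}$ reads

$$
r_k\big\langle g\,(f-f')(U)+2^{-k-1}(\lambda+B)f(U)\big\rangle_{k+1}=\langle Bf(U)\rangle_k. \tag{19}
$$

The symbol $\mathsf e_k$ denotes any sequence $\sum_{j=0}^J2^{-jk}P_j(k)$, where $J$ and the degrees and coefficients of the polynomials $P_j$ are bounded uniformly over the class. Such sequences are stable under sums, products, shifts and partial summation. We call a sequence *regular* if it has the form

$$
\text{bounded constant}+2^{-k}\mathsf e_k+O(\omega_k).
$$

Regular sequences are stable under sums, products and shifts. By a finite geometric expansion, they are also stable under inversion when the constant is bounded away from zero.

**Lemma 2.** *The sequence $r_k$ is regular, with constant term $R=B(0)/g(0)$. For every polynomial $P$ of degree less than $\beta$ with bounded coefficients, $\langle P(X)\rangle_k$ is regular.*

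*Proof.* Put $\mu_i(k)=\langle U^i\rangle_k$, and let $O^*$ denote a bound up to a fixed power of $k$. For $h\in\{g,B\}$, with Taylor coefficients $h_j$ at $0$, (17) gives

$$
\langle hU^i\rangle_k=\sum_{0\le j<\beta}h_j2^{-jk}\mu_{i+j}(k)+O(k^i\omega_k). \tag{20}
$$

Consider the assertion that $\mu_i(k)=\mathsf e_k+O^*(2^{-\alpha k})$ for every integer $i\ge0$. It holds for $\alpha=0$ by (17). Assume it for some $\alpha<\beta$, and put $\alpha'=\min(\alpha+1,\beta)$.

Call a sequence *small* if it has the form $2^{-k}\mathsf e_k+O^*(2^{-\alpha'k})$. The product of a small sequence with another one, or with some $\mu_i$, is small. By (20), $\langle hU^i\rangle_k-h(0)\mu_i(k)$ is small. Equation (19) with $f=1$, and a finite geometric expansion, show that $r_k-R$ is small. Equation (19) with $f(u)=u^i$ then shows that

$$
\mu_i(k+1)-\mu_i(k)-i\mu_{i-1}(k+1)
$$

is small.

The partial sums of a sequence that is $O^*(2^{-\alpha'k})$ equal a constant plus $O^*(2^{-\alpha'k})$. Summing over $k$, and using induction on $i$ from $\mu_0=1$, we obtain the assertion for $\alpha'$. After finitely many steps it holds for $\alpha=\beta$.

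The claim on $\langle P(X)\rangle_k$ follows. By (20), $\langle g\rangle_k$ and $\langle B\rangle_k$ are regular, and so is $r_k$ by (19) with $f=1$. $\square$

The next proposition completes the proof of Theorem 2.

**Proposition 2.** *Suppose that both pairs of rates belong to $\mathcal H(\beta,L)$ and that (13) holds. Then $\sigma(\kappa)^2\le C\rho_n^2$ for large $n$.*

*Proof.* We consider indices $K/2\le k\le K$. Let $I=[\theta_0,1-\theta_0]$, and define

$$
q(u)=\int_I(\cosh(bu)-1)\,d\kappa,\qquad V_k=\int_{I^c}[\widetilde B\cosh(bU)]_k\,d\kappa,\qquad T_k=[\widetilde Bq(U)]_k+V_k .
$$

*Step 1: $T_k$ is regular.* Equation (14) at $t=2^k$ can be written

$$
T_k=r_k\big[\tilde g+2^{-k-1}(\tilde\lambda+\widetilde B)\big]_{k+1}-\kappa(I)[\widetilde B]_k .
$$

Let $P$ be the Taylor polynomial at $0$ of $h\in\{\tilde g,\widetilde B\}$. Then $|h(X)-P(X)|\le C2^{-\beta k}(1+U)^\beta$. By (17) and (18), $[h]_k=\langle P(X)\rangle_k+O(\omega_k)$ up to the index $K+1$. Lemma 2 now shows that $T_k$ is regular on our range of indices. Its increments $Z_k=T_k-T_{k-1}$ therefore satisfy

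$$
Z_k=z_k+O(\omega_k),\qquad z_k=\sum_{j=1}^J2^{-jk}P_j(k),
$$

where $J$ and the degrees are bounded.

All such sequences $z$ solve one fixed linear recurrence, whose characteristic roots lie in $(0,1/2]$. The powers of its companion matrix tend to $0$. So there is an integer $H$, depending only on the class, such that $|z_K|\le\frac18\max_{K-H\le k<K}|z_k|$. Consequently

$$
Z_K\le\frac18\max_{K-H\le k<K}|Z_k|+C\omega_K. \tag{21}
$$

*Step 2: very unequal divisions.* For $\theta<1/2$, the function $e^{-u}\cosh(bu)$ lies between $\frac12e^{-2\theta u}$ and $e^{-2\theta u}$. By symmetry and (16),

$$
V_k\asymp\int_{\theta<\theta_0}\frac{\ell(\theta2^{k+1})}{\ell(2^k)}\,\kappa(d\theta).
$$

By (15), passing from $k-1$ to $k$ multiplies the integrand by at least

$$
c\,\frac{1+2^{k-1}}{1+\theta2^k}\ge\frac c{4\theta_0}.
$$

The constants in these two displays depend only on $L$. We fix $d\ge2$ large enough that $V_k\ge2V_{k-1}$. The integrand is also at least $\ell_{k-1}/\ell_k\ge c2^k$. Thus

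$$
V_k\ge2V_{k-1},\qquad V_k\ge c\,2^k\kappa(I^c). \tag{22}
$$

*Step 3: the other divisions.* Put $v=\int_Ib^2d\kappa$, $W_k=\langle q(U)\rangle_k$ and $Y_k=\langle q'(U)\rangle_k$. For $u\ge0$,

$$
vu\le q'(u)\le vu\,e^{(1-2\theta_0)u},\qquad0\le q(u)\le uq'(u),\qquad q''(u)\ge0 .
$$

We claim that

$$
Y_k\ge vk/2,\qquad\langle(1+U)^2q'(U)\rangle_k\le Ck^2Y_k. \tag{23}
$$

The first bound follows from (17). For the second, the event $\{U\le A_2k\}$ contributes at most $Ck^2Y_k$. By (17), its complement contributes at most $Cv\,e^{-\theta_0A_2k/2}2^{dk}$, which is at most $Cv$ for a large constant $A_2$.

Let $\beta'=\min(\beta,1)$. Each rate differs from its value at $0$ by at most $C2^{-\beta'k}(1+U)$, and $r_k-R=O^*(2^{-\beta'k})$ by Lemma 2. Apply (19) at the index $k-1$, first with $f=q$, and then with $f=q'$ after discarding the nonpositive term $-gq''$. By (23), we may replace $g,B,r_{k-1}$ by $g(0),B(0),R$ and drop the term in $2^{-k}$, at a cost $o(Y_k+Y_{k-1})$. This gives

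$$
W_k-Y_k=W_{k-1}+o(Y_k+Y_{k-1}),\qquad Y_k\ge Y_{k-1}-o(Y_k+Y_{k-1}).
$$

Hence

$$
Y_{k-1}\le(1+o(1))Y_k,\qquad W_k-W_{k-1}=(1+o(1))Y_k. \tag{24}
$$

Similarly, (18) with $f=q$ and $f=(1+u)q$, together with (23), gives

$$
[\widetilde Bq(U)]_k=\widetilde B(0)W_k+o(Y_k)+O(\omega_k). \tag{25}
$$

*Step 4: conclusion.* By (24) and (25),

$$
Z_k=(\widetilde B(0)+o(1))Y_k+(V_k-V_{k-1})+O(\omega_k).
$$

Let $S=\widetilde B(0)Y_K+V_K$. Since $H$ is fixed, (22) and (24) give, for large $n$,

$$
Z_K\ge S/2-C\omega_K,\qquad\max_{K-H\le k<K}|Z_k|\le2S+C\omega_K .
$$

Inserting these bounds in (21) yields $S\le C\omega_K$. Finally, by (22) and (23),

$$
4\sigma^2\le v+\kappa(I^c)\le\frac{CS}K\le CK^{\beta-1}2^{-\beta K}\le C\rho_n^2 .\qquad\square
$$

## 7 Conclusion

For rates bounded above and away from zero, equal mitosis can be tested from sizes alone without knowing either rate, and Theorems 2 and 3 give the cost of doing so. The lower bounds are probably the more relevant part for applications. Proposition 1 shows that a small smooth change of the growth rate can hide a small asymmetry exactly, except among cells so small that the model itself may be doubtful there.

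Our results do not cover rates that vanish at $0$ or are unbounded, such as the power laws fitted to *E. coli* by Hoang et al. (2025). The example of Section 3 shows that equal mitosis is no longer identifiable if the behavior of the rates at $0$ is left free. The critical cases $\beta=\beta_a$ and $\cosh(2s)=R_+/R_-$ remain open. The test $\phi_n$ depends on the class of rates, and we have not studied its numerical implementation.

## A The null density near the origin

We prove Lemma 1 by the saddle-point method. Its use for equations such as (6) is classical; see de Bruijn (1953).

*Proof of Lemma 1.* For $\operatorname{Re}u>0$, let

$$
\zeta(u)=-\frac{u\ell_0'(u)}{\ell_0(u)}=\sum_{j\ge1}\frac u{u+2^j}.
$$

As $t\to\infty$ along the real axis, $\zeta(t)=\log_2t+O(1)$. For $p\ge1$, applying $(u\partial_u)^p$ to the $j$-th term gives $O(\min(|u|2^{-j},2^j/|u|))$. Hence $(u\partial_u)^p\zeta$ is bounded on the half-plane. In particular, $|\zeta(t+\mathrm iy)-\zeta(t)|\le C|y|/t$.

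The tilted density $\pi(y)=e^{-ty}N_0(y)/\ell_0(t)$ is that of $\sum_{j\ge1}\xi_j/(2^j+t)$. It is log-concave, being a limit of convolutions of log-concave densities. Its mean is $x=\zeta(t)/t$, and its variance is at most $\zeta(t)/t^2$. Jensen's inequality gives $\log\pi(x)\ge\int\pi\log\pi$. Since the Gaussian law maximizes entropy for a given variance, it follows that

$$
N_0(x)\ge c\,e^{tx}\ell_0(t)\,t/\sqrt{\zeta(t)}. \tag{26}
$$

By Laplace inversion, with $u=t+\mathrm iy$,

$$
\Psi(w):=e^{(1-\zeta(t))w}\frac{N_0(e^wx)}{N_0(x)}=\frac1{2\pi N_0(x)}\int_{\mathbb R}e^{ux}\,e^{-\zeta(t)w}\ell_0(e^{-w}u)\,dy .
$$

The logarithmic derivative in $w$ of the integrand is $\zeta(e^{-w}u)-\zeta(t)$. The $p$-th derivative of the integrand at $w=0$ therefore has modulus at most $C_p(1+|y|/t)^pe^{tx}|\ell_0(u)|$.

Keeping the first $J=\lfloor\log_2t\rfloor$ factors of the product gives

$$
|\ell_0(u)|\le\ell_0(t)\Big(1+\frac{y^2}{4t^2}\Big)^{-J/2}.
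$$

For fixed $p$ and large $t$, the integral of the $p$-th derivative is thus at most $C_pe^{tx}\ell_0(t)\,t/\sqrt J$ in modulus. By (26), $\Psi^{(p)}(0)=O(1)$. Since $\Psi(0)=1$, the derivatives of $\log\Psi$ at $0$ are bounded too. This means that

$$
\psi'(\log x)=\zeta(t)+O(1),\qquad\psi^{(p)}(\log x)=O(1)\quad(p\ge2).
$$

As $t\to\infty$, the point $x=\zeta(t)/t$ decreases continuously to $0$, and $\zeta(t)\sim\log_2(1/x)$. This proves the lemma near $-\infty$. On compact intervals the bounds follow from the smoothness and positivity of $N_0$. $\square$
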